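# Ideal Bandwidth Adaptation and Persistence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Johnstone (1994) defined oracles for piecewise polynomials, variable-knot splines and variable-bandwidth kernels, and proved that wavelet shrinkage comes within logarithmic factors of the first two. We ask how fast the third converges. Let the signal be a periodic Gaussian series of smoothness $\alpha$. Let the kernel be even, positive at the origin, of bounded variation, rapidly decaying and of finite order exceeding $\alpha$, with Fourier transform at most one. We show that the ideal risk is $n^{-\gamma+o(1)}$, where $\gamma=\min\{1,(2\alpha+\theta)/(2\alpha+1)\}$ and $\theta>0$ is the *persistence exponent* of a stationary Gaussian process built from the kernel. The upper bound holds almost surely. The lower bound holds almost surely for nonnegative kernels, and with positive probability in general. For a centred Brownian bridge, the oracle has rate $n^{-5/8+o(1)}$ with the box kernel and $n^{-19/32+o(1)}$ with the Laplace kernel, while any estimator has risk at least of order $n^{-1/2}$. On almost every signal in the model, the kernel oracle beats the wavelet, spline and piecewise polynomial oracles by a power of $n$. For continuous kernels, the worst-case cost of mimicking it is a factor of exact order $n$.

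**Keywords:** Ideal risk; Multiplicative cascade; Persistence exponent; Variable-bandwidth kernel; Zero-bias bandwidth.

## 1 Introduction

Consider the regression model
$$y_i=f(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. Throughout, $n$ is a power of 2, $\sigma>0$ is fixed, and $f$ has period one. The risk of an estimate is
$$R(\hat f,f)=n^{-1}\sum_{i}E\{\hat f(t_i)-f(t_i)\}^2 .$$
This expectation is over the noise alone, even when $f$ has been drawn at random.

### 1.1 A Missing Comparison

Donoho and Johnstone (1994) judge a spatially adaptive method $T$ by its *ideal risk* $\mathcal R_{n,\sigma}(T,f)$, the risk obtained when an oracle who knows $f$ sets the smoothing parameter. For selective wavelet reconstruction ($SW$) they construct an estimator $\hat f^*$ with
$$R(\hat f^*,f)\le(2\log n+1)\{\mathcal R_{n,\sigma}(SW,f)+\sigma^2/n\}.\tag{1}$$
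They also prove, for wavelets with enough vanishing moments, that
$$\mathcal R_{n,\sigma}(SW,f)\le C\log n\;\mathcal R_{n,\sigma}(T,f)\tag{2}$$
when $T$ is fitting by piecewise constants, piecewise polynomials or variable-knot splines.

These are the first three of the five methods with which their paper opens. The last two are variable-bandwidth kernel smoothers, with nonnegative and with high-order kernels, and no comparison is made for them. How good is the oracle for these two methods?

### 1.2 The Kernel Oracle

Extend the data periodically and put
$$S_hy(t)=\frac1{nh}\sum_{j\in\mathbb Z}y_j\,K\Big(\frac{t-t_j}{h}\Big).$$
The variable-bandwidth estimate is $S_{\delta(t)}y(t)$, the periodised form of formula (3) of Donoho and Johnstone. The oracle chooses the function $\delta$, so
$$\mathcal R_{n,\sigma}(VK,f)=\frac1n\sum_{i=1}^n\ \inf_{h>0}E\{S_hy(t_i)-f(t_i)\}^2 .\tag{3}$$

We evaluate (3) on a standard model of a signal with smoothness $\alpha>0$:
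$$f(t)=\sum_{k\ge1}k^{-\alpha-1/2}\xi_k(t),\qquad \xi_k(t)=\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt,\tag{4}$$
where the $\xi_k,\xi'_k$ are independent $N(0,1)$. For $\alpha=1/2$ this is a multiple of the Brownian bridge, centred to have integral zero. The model is stationary, so one might expect spatial adaptation to gain very little.

### 1.3 Sign Changes of the Bias

Write $K_h=h^{-1}K(\cdot/h)$ and
$$b(t,h)=f(t)-K_h*f(t).$$
Apart from its sign and a discretisation error, this is the bias at bandwidth $h$. Its typical size is $h^\alpha$. Balancing $h^{2\alpha}$ against the variance $1/(nh)$ gives the familiar bandwidth $\rho_n\asymp n^{-1/(2\alpha+1)}$ and risk $n^{-2\alpha/(2\alpha+1)}$.

But $b(t,h)$ is continuous in $h$, and at most points it changes sign at bandwidths far above $\rho_n$. There the oracle can pick a zero and pay only a small variance. It pays the familiar price only where the bias keeps one sign on all scales between $\rho_n$ and $1$. In the variable $\log(1/h)$ the normalised bias is nearly a stationary Gaussian process. Such points should therefore have frequency about $\rho_n^{\theta}$, where $\theta$ is the exponential rate at which long runs of one sign become improbable.

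Our main result confirms this picture under the kernel conditions of Section 2.1. Two nonnegative kernels of the same order can thus have different ideal *rates*, and the analogue of (2) fails for kernels on almost every signal (4).

### 1.4 Contents

Section 2 gives the rate and computes it in examples. Section 3 compares the kernel oracle with estimators and with the other oracles. Section 4 discusses variations and earlier work. Section 5 contains the longer proofs.

## 2 Persistence and Ideal Risk

### 2.1 The Exponent of a Kernel

Put $\hat K(x)=\int K(u)\cos(2\pi xu)\,du$ and $m=1-\hat K$. We use two conditions.

**[K1]** $\int K=1$, $K(0)>0$, and $K(u)=\mu([|u|,\infty))$ for a finite signed measure $\mu$ on $(0,\infty)$ such that $|\mu|$ has moments of all positive orders.

**[K2]** $\hat K\le1$, and $K$ has finite order $r$, where $r$ is the least $j\ge1$ with $\int u^jK(u)\,du\ne0$.

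Condition [K1] covers the box, triangular, Epanechnikov, Gaussian and Laplace kernels. It also covers every even, compactly supported $C^1$ kernel with unit integral and $K(0)>0$. A nonnegative kernel satisfying [K1] satisfies [K2] with $r=2$.

Let $0<\alpha<r$, let $W$ be a Brownian motion, and set $g_h(\omega)=\omega^{-\alpha-1/2}m(h\omega)$. The process
$$X(s)=h^{-\alpha}\int_0^\infty g_h(\omega)\,dW(\omega),\qquad h=e^{-s},$$
is stationary and continuous. Its persistence exponent is
$$\theta=\theta(K,\alpha)=-\lim_{T\to\infty}T^{-1}\log\operatorname{pr}\{X(s)>0,\ 0\le s\le T\}.\tag{5}$$
Lemma 3 shows that the limit exists and that $0<\theta<\infty$.

### 2.2 The Rate of the Oracle

**Theorem 1** *Assume [K1], [K2] and model (4) with $0<\alpha<r$. Put*
$$\gamma=\min\Big\{1,\ \frac{2\alpha+\theta}{2\alpha+1}\Big\}.$$

*(i) Almost surely, $\mathcal R_{n,\sigma}(VK,f)\le n^{-\gamma+o(1)}$.*

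*(ii) With positive probability, $\mathcal R_{n,\sigma}(VK,f)=n^{-\gamma+o(1)}$. The probability is one if $K\ge0$ or if $\theta\ge1$.*

*(iii) If $\theta>1$, then almost surely $\mathcal R_{n,\sigma}(VK,f)\asymp n^{-1}$, with constants depending on $f$.*

In case (iii) the oracle recovers a signal of finite smoothness at the parametric rate, without even a logarithmic factor.

### 2.3 Explicit Exponents

Call $\tilde K$ a *scale mixture* of $K$ if $\tilde K=\int K_v\,\Pi(dv)$ for a probability measure $\Pi$ on $(0,\infty)$. For an integer $p\ge1$, let $K^{[p]}$ be the kernel with transform $1/(1+x^{2p})$. It is a finite sum of damped exponentials in $|u|$, and satisfies [K1] and [K2] with $r=2p$. Up to scale, $K^{[1]}$ is the Laplace kernel and $K^{[2]}$ is the equivalent kernel of the cubic smoothing spline (Silverman, 1984).

**Theorem 2** *(i) Let $K$ and $\tilde K$ satisfy [K1] and [K2], with orders exceeding $\alpha$. If $\tilde K$ is a scale mixture of $K$, then $\theta(\tilde K,\alpha)\le\theta(K,\alpha)$.*

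*(ii) For the box kernel, $\theta(K,1/2)=1/4$.*

*(iii) For every integer $p\ge1$, $\theta(K^{[p]},p/2)=3p/16$.*

Every even unimodal density is a scale mixture of boxes. So for each $\alpha<2$, the box gives the best exponent among unimodal kernels satisfying [K1]. In the other direction, the identities
$$e^{-|u|}=\int_0^\infty(v-|u|)_+e^{-v}dv=\int_0^\infty\frac{e^{-v-u^2/(4v)}}{(\pi v)^{1/2}}\,dv,\qquad q!\,e^{-u^2}=\int_0^\infty(v-u^2)_+^q\,e^{-v}dv$$
show that the Laplace kernel is a scale mixture of each kernel in the second row of Table 1.

**Table 1.** Exponents for the kernel oracle.

| Kernel | $\alpha$ | $\theta$ | $2\alpha/(2\alpha+1)$ | $\gamma$ |
|---|---|---|---|---|
| Box | 1/2 | 1/4 | 1/2 | 5/8 |
| Triangular, Epanechnikov, biweight, triweight, Gaussian | 1/2 | in [3/16, 1/4] | 1/2 | in [19/32, 5/8] |
| Laplace | 1/2 | 3/16 | 1/2 | 19/32 |
| $K^{[2]}$ | 1 | 3/8 | 2/3 | 19/24 |
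| $K^{[6]}$ | 3 | 9/8 | 6/7 | 1 |

For $K^{[2]}$ the lower bound on the risk is proved with positive probability. In the other rows the rate holds almost surely.

### 2.4 Proof Outline for Theorem 1

The upper bound makes the argument of Section 1.3 precise, by coupling $b(t,\cdot)$ with $X$.

The lower bound is harder, because it needs many points of constant sign on a single path. We split the frequencies into long bands and ask that *each band separately* contribute a positive amount to $b(t,h)$ at *every* bandwidth. This is a stronger demand than persistence, but Lemma 4 shows that it has the same exponent. Different bands are independent, so the points meeting all the demands form a multiplicative cascade. The cascade survives with positive probability when $\theta<1$.

If $K\ge0$, the low frequencies do almost no harm near the point where their sum is largest. We can therefore restart the cascade at infinitely many scales, and one attempt succeeds almost surely.

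## 3 The Kernel Oracle Cannot Be Mimicked

We first record a standard Bayes bound in almost sure form.

**Theorem 3** *Assume model (4). There is a $c>0$ such that, for each estimator sequence $(\hat f_n)$, almost surely $R(\hat f_n,f)\ge cn^{-2\alpha/(2\alpha+1)}$ for all large $n$.*

*Proof.* Let $d=\lceil n^{1/(2\alpha+1)}\rceil$, with $n$ so large that $4d<n$. Condition on all coefficients except $\xi_k$, $d<k\le2d$. For these $k$ the vectors $(\cos2\pi kt_i)_i$ are orthogonal, with squared norm $n/2$. The coordinates of $(f(t_i))$ in these $d$ directions are independent Gaussians with variances bounded below. Given also $y$, they remain so, with variances at least some $c_1>0$. By the inequality of Anderson (1955), under the joint law of signal and noise,
$$\operatorname{pr}\Big[\sum_i\{\hat f_n(t_i)-f(t_i)\}^2\le c_1d/2\Big]\le\operatorname{pr}(\chi^2_d\le d/2)\le e^{-d/16}.$$
By Markov's inequality and the Borel–Cantelli lemma, the conditional probability of this event given $f$ is almost surely below $1/2$ for all large $n$. Then $R(\hat f_n,f)\ge c_1d/(4n)$. ∎

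Apply this to $\hat f^*$, and combine it with (1), (2) and Theorem 1(i).

**Corollary 1** *Under the assumptions of Theorem 1, let $T$ be selective wavelet reconstruction, or fitting by piecewise polynomials or variable-knot splines of fixed degree. Almost surely,*
$$\frac{\mathcal R_{n,\sigma}(T,f)}{\mathcal R_{n,\sigma}(VK,f)}\ \ge\ n^{\min(\theta,1)/(2\alpha+1)-o(1)}.$$

Over arbitrary signals the best factor in (1) is asymptotic to $2\log n$. For the kernel oracle, no estimator improves on the raw data by more than a constant.

**Theorem 4** *Let $K$ be continuous and satisfy [K1]. There is a $c>0$ such that, for all large $n$,*
$$cn\ \le\ \inf_{\hat f}\ \sup_{f\in\mathbb R^n}\ \frac{R(\hat f,f)}{\sigma^2/n+\mathcal R_{n,\sigma}(VK,f)}\ \le\ n.$$

*Proof.* For the upper bound take $\hat f=y$. For the lower bound we construct $g\in\mathbb R^n$ such that
$$\mathcal R_{n,\sigma}\{VK,\sigma(g+z)\}\le C\sigma^2/n\qquad\text{for all }z\in\{-1,1\}^n.\tag{6}$$
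This suffices, since under the uniform prior on $z$ every estimator has Bayes risk at least $c\sigma^2$.

By Lemma 1 below, there is a $C_0$ with $|S_hz(t_i)-z_i|\le C_0$ for all $h\ge1/n$. Let $v(t)=A(\cos2\pi t+\cos4\pi t)$, so that
$$K_h*v(t)=A\{\hat K(h)\cos2\pi t+\hat K(2h)\cos4\pi t\}.$$
For no $t$ is this constant in $h$. Otherwise the limits $h\to0$ and $h\to\infty$ would give $\cos2\pi t=-\cos4\pi t$. These two cosines never vanish together, so $\hat K(h)=\hat K(2h)$ for all $h$, contradicting $\hat K(0)=1$ and $\hat K(\infty)=0$.

By compactness we can choose a compact interval $H\subset(0,\infty)$, and then $A$, so that for every $t$ the range of $K_h*v(t)$ over $h\in H$ has length at least $2C_0+4$. Let $u(t)$ be the midpoint of this range; $u$ is continuous. For a power of two $N\le n$ put
$$g_i=u(t_i)+(n/N)\{v(t_i)-u(t_i)\}\,1\{Nt_i\in\mathbb Z\}.$$
Then $S_hg$ is an $n$-point Riemann sum for $K_h*u$ plus an $N$-point Riemann sum for $K_h*(v-u)$. Fix $N$ so large that $|S_hg-K_h*v|\le1$ for all $h\in H$ and $n\ge N$.

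If $g_i=u(t_i)$, the bias $S_h(g+z)(t_i)-g_i-z_i$ takes both signs on $H$. It therefore vanishes at some $h\in H$, where the variance is at most $C\sigma^2/n$.

At each of the remaining points, of which there are at most $N$, we have $g_i=an+O(1)$ for a fixed $a\ne0$. For $h=x/n$ with $K(0)/2\le x\le2K(0)$, Lemma 1 and the decay of $K$ show that the bias is $an\{K(0)/x-1\}+O(1)$. For large $n$ it vanishes at some such $x$, where the variance is at most $C\sigma^2$. Averaging over $i$ gives (6). ∎

## 4 Discussion

### 4.1 Variations on the Oracle

Theorem 1 does not depend on tuning the bandwidth with unlimited precision. It remains true if $h$ is restricted to multiples of $1/n$. The restriction can only increase the risk, so the lower bounds stand. For the upper bounds, [K1] gives $|\partial b/\partial h|\le C\|f\|_\infty/h$. Rounding therefore changes $b$ by $O\{1/(nh)\}$, whose square is dominated by the variance.

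Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997) select local bandwidths from the data and come within logarithmic factors of an ideal choice. Their benchmarks replace the bias by a bound that increases with $h$, which removes the sign changes. Theorems 1 and 3 show that some such weakening is necessary, even for a stationary Gaussian signal of known law.

### 4.2 Relation to Zero-Bias Bandwidths

That a fixed bandwidth can annihilate the bias at a point is known in density estimation; see Hazelton (1998) and Sain and Scott (2002). Devroye and Lugosi (2000) proved that, for positive kernels, no data-based variable bandwidth stays within a constant factor of the ideal $L_1$ error over all densities. Theirs is the closest earlier result. Theorem 4 is a regression counterpart, with the exact order of the factor.

Theorem 1 answers a different question: how often a large zero-bias bandwidth is *unavailable* on a typical signal, and what rate results. We know of no earlier determination of this rate, and no earlier link between ideal bandwidths and persistence.

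### 4.3 Relation to Persistence Problems

Aurzada and Simon (2015) survey persistence exponents. The two numerical inputs to Theorem 2 come from that literature. The value $1/4$ for integrated Brownian motion is due to Goldman (1971); see also Isozaki and Watanabe (1994). The value $3/16$ belongs to the process which Dembo, Poonen, Shao and Zeitouni (2002) associated with random polynomials having no real zeros. It was computed by Poplavskyi and Schehr (2018) and by FitzGerald, Tribe and Zaboronski (2022).

Sinai (1992) used a persistence exponent to count exceptional points for the Burgers equation. Lemma 3 is of a known type; compare Dembo and Mukherjee (2015). The martingale of Section 5.5 follows the general scheme of Kahane (1987).

### 4.4 Limitations

For kernels that take negative values and have $\theta<1$, we do not know whether the probability in Theorem 1(ii) is one. We have not treated $\alpha\ge r$, kernels with $\hat K>1$ somewhere, or boundary corrections. Except in case (iii), our bounds identify the power of $n$ but not slower factors.

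## 5 Appendix: Proofs

Constants $c,C>0$ may depend on $K$, $\alpha$, $\sigma$ and fixed auxiliary parameters. The constants $C_f$ may also depend on $f$, and are almost surely finite. We write $|t-t'|$ for distance on the circle and $\|\cdot\|$ for the supremum norm. Let $f_N$ be the sum of the terms $k\le N$ in (4). Let $b_{N,N'}$ be the part with $N<k\le N'$ of
$$b(t,h)=\sum_{k\ge1}g_h(k)\,\xi_k(t).$$

Put $w(x)=\min(1,x^r)$. By [K1], $\hat K(x)=\int\sin(2\pi xu)/(\pi x)\,\mu(du)$, so $\hat K(x)\to0$ at infinity and $x\hat K'(x)$ is bounded. With [K2] and Taylor expansion at zero, this gives, for some $R_0$,
$$0\le m(x)\le Cw(x),\qquad|xm'(x)|\le Cw(x),\qquad m(x)\ge cw(x)\ \text{ if }|\log x|\ge R_0.\tag{7}$$

### 5.1 Variance and Discretisation

**Lemma 1** *Assume [K1] and fix $x_0>0$. For $h\ge x_0/n$,*
$$|S_hz(t_i)|\le C\max_j|z_j|,\qquad \operatorname{var}S_hy(t_i)\le \frac{C\sigma^2}{n\min(h,1)}.$$
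*For large $n$ and all $h>0$, $\operatorname{var}S_hy(t_i)\ge c\sigma^2/\{n\min(h,1)\}$.*

*Proof.* The weights are $\kappa_j=(nh)^{-1}\sum_{l\in\mathbb Z}K\{(j+ln)/(nh)\}$, for $j$ modulo $n$. Writing $K$ as a mixture of indicators and counting lattice points gives
$$\sum_j|\kappa_j|\le C\Big(1+\frac1{nh}\Big),\qquad\max_j|\kappa_j|\le\frac{C(1+h)}{nh},\qquad\sum_j\kappa_j=1+O\Big(\frac1{nh}\Big).$$
The upper bounds follow.

Since $K$ is continuous at zero and $|K(u)|\le Cu^{-2}$, there is an $h_1>0$ such that $\kappa_j\ge K(0)/(2nh)$ whenever $h\le h_1$ and $|j|\le cnh$. There are at least $cnh$ such $j$, so $\sum\kappa_j^2\ge c/(nh)$. For $h>h_1$ and large $n$, we have $\sum\kappa_j\ge1/2$, so $\sum\kappa_j^2\ge1/(4n)$. ∎

**Lemma 2** *Almost surely, the following hold.*

*(a) If $a\ge0$, $0\le a'\le1$ and $a+a'<\alpha$, then*
$$|b(t,h)|\le C_fh^a,\qquad|b(t,h)-b(t',h)|\le C_fh^a|t-t'|^{a'}.$$

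*(b) For powers of two $N\ge2$, $\|f-f_N\|\le C_fN^{-a}$ if $a<\alpha$, and $\|f_N^{(l)}\|\le C_fN^{l-\alpha}(\log N)^{1/2}$ for integers $l>\alpha$.*

*(c) For all $n$, $i$ and $h\ge1/n$,*
$$|f(t_i)-S_hf(t_i)-b(t_i,h)|\le C_f\{n\min(h,1)\}^{-1/2}.$$

*Proof.* Let $F_0=f_1$ and $F_j=f_{2^j}-f_{2^{j-1}}$. Each $F_j(t)$ has variance at most $C4^{-j\alpha}$. By Bernstein's inequality, $\|F_j\|$ is at most twice the maximum of $|F_j|$ on a grid of $C2^j$ points. The Borel–Cantelli lemma then gives $\|F_j\|\le C_f2^{-j\alpha}(j+1)^{1/2}$.

By Taylor's formula and Bernstein's inequality,
$$\|F_j-K_h*F_j\|\le Cw(2^jh)\|F_j\|\le C(2^jh)^a\|F_j\|.$$
Taking an increment in $t$ multiplies this bound by at most $C(2^j|t-t'|)^{a'}$. Summing over $j$ proves (a). Summing the bounds on $F_j$ and its derivatives proves (b).

For an interval $I$, put $\Delta(I)=n^{-1}\sum_{t_j\in I}f(t_j)-\int_If$. Suppose first that $I$ consists of $q\le n$ cells of length $1/n$ centred at design points. Then
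$$\operatorname{var}\Delta(I)=n^{-2}\sum_{k\ge1}k^{-2\alpha-1}\Big\{1-\frac{\sin(\pi k/n)}{\pi k/n}\Big\}^2\Big|\sum_{t_j\in I}e^{2\pi \mathrm{i}kt_j}\Big|^2 .$$
The last factor sums to $nq$ over any $n$ consecutive values of $k$. The term in braces is at most $C\min(1,k^2/n^2)$. Hence the variance is at most $Cqn^{-2-\min(2\alpha,3)}$.

There are at most $n^2$ such intervals modulo one, so almost surely $|\Delta(I)|\le C_fq^{1/2}/n$ for all of them and all $n$. A general interval of length $x$ splits into full periods, one shorter union of cells, and two partial cells. Thus
$$|\Delta(I)|\le C_f\{n^{-1}+(x^{1/2}+x)n^{-1/2}\}.$$
Part (c) now follows from
$$S_hf(t)-K_h*f(t)=h^{-1}\int\Delta([t-uh,t+uh])\,\mu(du).\qquad∎$$

### 5.2 Existence of the Exponent

The substitution $\omega=e^u$ gives
$$X(s)=\int\varphi(u-s)\,dB(u),\qquad\varphi(u)=e^{-\alpha u}m(e^u),$$
with $B$ a two-sided Brownian motion. Put $\bar\varphi(u)=e^{-\alpha u}w(e^u)=\min\{e^{-\alpha u},e^{(r-\alpha)u}\}$. By (7), we have $0\le\varphi\le C\bar\varphi$ and $|\varphi'|\le C\bar\varphi$, and $\varphi\ge c\bar\varphi$ for $|u|\ge R_0$. Integration by parts defines $X$ pathwise as a continuous function.

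We use two standard facts.

* By the inequality of Slepian (1962), if a centred Gaussian process has nonnegative covariances, then the events that it stays above given levels on two index sets are positively correlated.
* Put $\ell(A)=\{-2\log\operatorname{pr}(A)\}^{1/2}$. Adding to $dB$ a drift of $L^2$ norm $\nu$ changes $\ell(A)$ by at most $\nu$.

For the second fact, the Cameron–Martin formula and Hölder's inequality bound the shifted probability by $\operatorname{pr}(A)^{1-1/q}e^{(q-1)\nu^2/2}$. When $\ell(A)>\nu$, take $q=\ell(A)/\nu$ to see that $\ell$ decreases by at most $\nu$. The opposite shift gives the other direction.

**Lemma 3** *Let $P(T,x)=\operatorname{pr}\{X>x\text{ on }[0,T]\}$. The limit (5) exists and lies in $(0,\infty)$. If $x_T\to0$, then $P(T,x_T)=e^{-\theta T+o(T)}$.*

*Proof.* By continuity $P(T,0)>0$ for small $T$. By Slepian's inequality $-\log P(T,0)$ is subadditive. So the limit exists and is finite.

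The correlations of $X$ decay exponentially. For a large enough spacing, the correlation matrix of any $N$ equally spaced values therefore has its eigenvalues in $[2/3,4/3]$. The density of the standardised values is then at most $2^{N/2}$ times that of $N(0,\frac43I)$. So all are positive with probability at most $2^{-N/2}$, and $\theta>0$.

Finally, a constant drift $C|x|$ on $[-R_0-1,T+R_0+1]$ raises $X$ by at least $|x|$ on $[0,T]$. Hence $\{-2\log P(T,x)\}^{1/2}$ differs from its value at $x=0$ by at most $C|x|(T+1)^{1/2}$. ∎

### 5.3 Positivity of a Band at All Bandwidths

For $Q>1$ define
$$\beta_Q(h)=\int_1^Qg_h(\omega)\,dW(\omega),\qquad M_Q=\inf_{h>0}\beta_Q(h)/w(h).$$

**Lemma 4** *As $Q\to\infty$, both $\operatorname{pr}(M_Q>0)$ and $\operatorname{pr}\{\beta_Q(h)>0\text{ for all }h>0\}$ equal $Q^{-\theta+o(1)}$.*

*Proof.* Put $L=\log Q$, $\Lambda=L^{1/2}$ and $D=[\Lambda,L-\Lambda]$. With $h=e^{-s}$,
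$$\beta_Q(h)=h^\alpha X_L(s),\qquad X_L(s)=\int_0^L\varphi(u-s)\,dB(u).$$
Let $\Omega_j=\sup_{j\le u\le j+1}|B(u)-B(j)|$. By integration by parts, the integral of $\varphi(u-s)\,dB(u)$ over any subinterval of $[j,j+1]$ is at most $C\bar\varphi(j-s)\Omega_j$ in absolute value. Therefore
$$\sup_D|X-X_L|\le Ce^{-c\Lambda}\sum_{j\ge0}e^{-cj}(\Omega_{-j}+\Omega_{\lfloor L\rfloor+j}).$$
The sum has a sub-Gaussian tail, uniformly in $L$. So the left side exceeds $1/L$ with probability decaying faster than any exponential in $L$. By Lemma 3,
$$\operatorname{pr}(X_L>0\text{ on }D)=e^{-\theta L+o(L)}.\tag{8}$$
This gives both upper bounds.

For the lower bound we must control $s\notin D$. Let $\psi(s)=\max_{0\le u\le L}\bar\varphi(u-s)$. The maximum is attained at the point $u_s$ of $[0,L]$ nearest to $s$. For all real $s$,
$$|X_L(s)|\le C\psi(s)\max_{0\le j\le L}\Omega_j,$$
and the last maximum is at most $C(\log L)^{1/2}$ with probability at least $1/2$.

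Let $D'=[0,2\Lambda]\cup[L-2\Lambda,L]$. For large $L$ and $s\notin D$, the set $D'$ contains an interval of length $2R_0+2$ with endpoint $u_s$. This contains a unit interval on which $|u-s|\ge R_0$, and there $\varphi(u-s)\ge c\psi(s)$. Hence $\int_{D'}\varphi(u-s)\,du\ge c\psi(s)$.

It follows that, after adding the drift $C(\log L)^{1/2}1_{D'}$, we have $X_L\ge\psi$ off $D$ with probability at least $1/2$. The drift has squared norm $O(\Lambda\log L)=o(L)$, so
$$\operatorname{pr}(X_L\ge\psi\text{ off }D)\ge e^{-o(L)}.\tag{9}$$

The covariances of $X_L$ are nonnegative. Thus the events in (8) and (9) occur together with probability at least $e^{-\theta L+o(L)}$. Since $h^\alpha\psi(s)\ge h^\alpha\bar\varphi(-s)=w(h)$ and $D$ is compact, together they imply $M_Q>0$. ∎

### 5.4 Theorem 1: Upper Bounds

For $0<\rho\le1/2$, call $t$ *$\rho$-balanced* if there are $h_+,h_-\in[\rho,1]$ with
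$$\pm b(t,h_\pm)>h_\pm^\alpha/\log(1/\rho).$$
At such a point, $b(t,\cdot)$ has a zero in $[\rho,1]$.

**Lemma 5** *The probability that a given $t$ is not $\rho$-balanced does not depend on $t$, and is at most $\rho^{\theta+o(1)}$ as $\rho\to0$.*

*Proof.* For fixed $t$ the $\xi_k(t)$ are independent $N(0,1)$, so we may take $\xi_k(t)=W(k)-W(k-1)$. Integration by parts on each unit interval gives
$$b(t,h)-h^\alpha X(s)=\int_0^\infty g_h'(\omega)\{W(\omega)-W(\lfloor\omega\rfloor)\}\,d\omega.\tag{10}$$
Fix $0<\nu<\min(1/2,r-\alpha)$. By (7), $|g_h'(\omega)|\le Ch^{\alpha+\nu}\omega^{\nu-3/2}$. Hence $|h^{-\alpha}b(t,h)-X(s)|\le Ch^\nu Z$, where
$$Z=\int_0^\infty\omega^{\nu-3/2}|W(\omega)-W(\lfloor\omega\rfloor)|\,d\omega$$
is sub-Gaussian by Minkowski's inequality.

Fix $0<\eta<1$ and put $T=\log(1/\rho)$. On $\rho\le h\le\rho^\eta$ the error $Ch^\nu Z$ is at most $1/T$, except with probability smaller than any power of $\rho$. Apart from that event, the probability of being unbalanced is at most $2P\{(1-\eta)T,-3/T\}$. Apply Lemma 3 and let $\eta\to0$. ∎

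*Proof of Theorem 1(i).* Let $\rho_n$ be a power of $1/2$ within a factor two of $n^{-1/(2\alpha+1)}$, and let $\rho$ range over the powers of $1/2$ in $[\rho_n,1/2]$. Let $u_n(\rho)$ be the fraction of design points that are not $\rho$-balanced. Fix $\epsilon>0$.

Suppose $t_i$ is balanced for some such $\rho$. Take the largest, and use a zero of $b(t_i,\cdot)$ in $[\rho,1]$ as bandwidth. By Lemmas 1 and 2(c), the mean squared error is at most $C_f/(n\rho)$. Moreover, either $\rho=1/2$ or $t_i$ is not $2\rho$-balanced.

At the other design points use $h=\rho_n$. By Lemmas 1 and 2, the mean squared error is at most $C_fn^\epsilon/(n\rho_n)$. Consequently
$$\mathcal R_{n,\sigma}(VK,f)\le C_fn^{\epsilon-1}\Big\{1+\sum_\rho u_n(\rho)/\rho\Big\}.$$
By Lemma 5, the term in braces has expectation at most $\rho_n^{-(1-\theta)_+}n^{o(1)}=n^{1-\gamma+o(1)}$. Since $n$ runs through powers of two, Markov's inequality and the Borel–Cantelli lemma show that it is eventually below $n^{1-\gamma+\epsilon}$. As $\epsilon$ is arbitrary, (i) follows. ∎

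Lemma 1 gives $\mathcal R_{n,\sigma}(VK,f)\ge c/n$ for every $f$ and large $n$. This proves (ii) when $\theta\ge1$, and the lower bound in (iii).

*Proof of the upper bound in Theorem 1(iii).* Choose $\eta>0$ with $1+\eta<\theta$. By Lemma 5 and the Borel–Cantelli lemma, almost surely, for all small dyadic $\rho$, every point of a grid of mesh $\rho^{1+\eta}$ is $\rho$-balanced.

Apply Lemma 2(a) with $a'>0$ small and $a=\alpha-a'(1+\eta/2)$. For $h\ge\rho$ and $|t-t'|\le\rho^{1+\eta}$,
$$|b(t,h)-b(t',h)|\le C_fh^\alpha\rho^{a'\eta/2}<h^\alpha/\log(1/\rho)$$
once $\rho$ is small. So for some $\rho=\rho(f)>0$, the function $b(t,\cdot)$ has a zero in $[\rho,1]$ for *every* $t$. Lemmas 1 and 2(c) give $\mathcal R_{n,\sigma}(VK,f)\le C_f/n$. ∎

### 5.5 Theorem 1: Lower Bound

It remains to prove (ii) when $\theta<1$, which we now assume.

**Lemma 6** *For every $\theta'>\theta$ there are a power of two $Q\ge2$ and constants $\tau,A>0$ with the following property. For all large $N$ there is a continuous process $\chi(t)\in[0,1]$, depending only on the coefficients with $N<k\le QN$, such that:*

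*(a) $p=E\chi(t)$ does not depend on $t$, and $p\ge Q^{-\theta'}$;*

*(b) if $\chi(t)>0$, then $b_{N,QN}(t,h)\ge\tau N^{-\alpha}w(Nh)$ for all $h>0$;*

*(c) $|\operatorname{cov}\{\chi(t),\chi(t')\}|\le p^2A/(N|t-t'|)$.*

*Proof.* By Lemma 4 we can choose $Q$ and $\tau$ with $\operatorname{pr}(M_Q>2\tau)>Q^{-\theta'}$. By (7), the functions $G_h=g_h/w(h)$ and their derivatives are bounded on $[1,Q]$, uniformly in $h$. Define
$$U(t,h)=\frac{N^\alpha b_{N,QN}(t,h/N)}{w(h)}=N^{-1/2}\sum_{N<k\le QN}G_h(k/N)\,\xi_k(t),$$
$$\chi(t)=\min\Big[1,\ \big\{\tau^{-1}\inf_hU(t,h)-1\big\}_+\Big].$$
Then (b) is immediate.

For fixed $t$, realise $N^{-1/2}\xi_k(t)$ as $W(k/N)-W\{(k-1)/N\}$. As in (10),
$$\sup_h|U(t,h)-\beta_Q(h)/w(h)|\le C\int_1^Q|W(\omega)-W(\lfloor N\omega\rfloor/N)|\,d\omega\to0 .$$
So $\inf_hU(t,h)$ converges in law to $M_Q$, which proves (a).

For (c), summation by parts gives, uniformly in $h$ and $h'$,
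$$|\operatorname{cov}\{U(t,h),U(t',h')\}|=\frac1N\Big|\sum_{N<k\le QN}(G_hG_{h'})(k/N)\cos2\pi k(t-t')\Big|\le\frac C{N|t-t'|}.$$
Let $U,U'$ be centred, jointly Gaussian vectors, and let $U''$ be a copy of $U'$ independent of both. For smooth Lipschitz $\Phi$, the Gaussian covariance identity reads
$$\operatorname{cov}\{\Phi(U),\Phi(U')\}=\int_0^1\sum_{j,l}\operatorname{cov}(U_j,U'_l)\,E\big[\partial_j\Phi(U)\,\partial_l\Phi\{xU'+(1-x^2)^{1/2}U''\}\big]dx.$$
If $\Phi$ is $\tau^{-1}$-Lipschitz in the maximum norm, then $\sum_j|\partial_j\Phi|\le\tau^{-1}$. The covariance is then at most $\tau^{-2}\max_{j,l}|\operatorname{cov}(U_j,U'_l)|$ in absolute value, and mollification removes the smoothness assumption.

Apply this with the infimum in $\chi$ restricted to a finite set of bandwidths, and let the set increase to a dense one. Since $p\ge Q^{-\theta'}$, part (c) follows. ∎

**Step 1: the bands.** Take a sequence of values $\theta'<1$ decreasing to $\theta$. Apply Lemma 6 with the first value to many consecutive bands, then with the second value, and so on. We obtain powers of two $2\le N_1<N_2<\cdots$ and independent processes $\chi_j$ attached to the bands $(N_j,N_{j+1}]$. Denote their parameters by $Q_j=N_{j+1}/N_j$, $\tau_j$, $A_j$ and $p_j$. If each stage lasts long enough, then
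$$p_j\ge Q_j^{-\theta_j},\qquad 1>\theta_1\ge\theta_j\downarrow\theta,\qquad\max(Q_j,\ \tau_j^{-1},\ e^{A_j})\le C\log(j+1).\tag{11}$$

**Step 2: a martingale.** Fix a starting index $j_0$, write $N=N_{j_0}$, and let $I$ be an interval of length $\lambda/N$, where $0<\lambda\le1$. Then
$$Y_J=\frac1{|I|}\int_I\ \prod_{j_0\le j<J}\frac{\chi_j(t)}{p_j}\,dt,\qquad J\ge j_0,$$
is a nonnegative martingale with mean one, and
$$E(Y_{J+1}-Y_J)^2=\frac1{|I|^2}\iint_{I^2}\frac{\operatorname{cov}\{\chi_J(t),\chi_J(t')\}}{p_J^2}\prod_{j_0\le j<J}\frac{E\chi_j(t)\chi_j(t')}{p_j^2}\,dt\,dt'.$$
Put $d=|t-t'|\le1/N$ and $\zeta=(1-\theta_1)/2$. We bound the integrand using (11).

* A factor with $N_jd\le1$ is at most $1/p_j\le Q_j^{\theta_1}$. The product of these factors is at most $C\log(J+1)(Nd)^{-\theta_1}$.
* Every other factor is at most $1+A_j/(N_jd)$. Their product is at most $\exp(2\max_{j\le J}A_j)\le C\log^2(J+1)$.
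* The covariance term is at most $\min\{1/p_J,A_J/(N_Jd)\}\le C\log(J+1)(N_Jd)^{-\zeta}$ in absolute value.

Since $\theta_1+\zeta<1$ and $N_J\ge2^{J-j_0}N$, integration gives
$$E(Y_{J+1}-Y_J)^2\le C\lambda^{-1}\log^4(J+1)\,2^{-\zeta(J-j_0)},\tag{12}$$
with $C$ independent of $j_0$ and $I$. So $Y_J$ converges almost surely and in $L^2$ to a limit $Y_\infty$ of mean one.

Call the pair $(j_0,I)$ *successful* if $Y_\infty>0$ and
$$b_{0,N}(t,h)\ge-\tau_{j_0}N^{-\alpha}w(Nh)\qquad\text{for all }t\in I,\ h>0.\tag{13}$$

**Step 3: success implies the lower bound.** Suppose $(j_0,I)$ is successful, and let
$$E_J=\{t\in I:\chi_j(t)>0\text{ for }j_0\le j<J\}.$$
Since $\chi_j\le1$, (11) gives
$$|E_J|\ge|I|\,Y_J\prod_{j_0\le j<J}p_j\ge N_J^{-\theta-o(1)}.$$
On $E_J$, band $j_0$ compensates for (13), and each later band before $J$ contributes positively to $b(t,h)$. By Lemmas 6(b) and 2(b), for any $a<\alpha$,
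$$b(t,h)\ge\tau_jN_j^{-\alpha}-C_fN_J^{-a}\qquad(t\in E_J,\ \ j_0<j<J,\ \ h\ge1/N_j).\tag{14}$$

Fix $0<\epsilon<1$. Let $j$ be the least index with $N_j\ge n^{(1-\epsilon)/(2\alpha+1)}$, and put $\rho=1/N_j$. Let $J$ be the least index with $N_J\ge\rho^{-1-\epsilon}$. By (11), both inequalities are equalities up to factors $n^{o(1)}$, and $\tau_j\ge n^{-o(1)}$.

Choose $a$ in (14) with $a(1+\epsilon)>\alpha$. For large $n$, we get $b(t,h)\ge\tau_j\rho^\alpha/2$ for all $t\in E_J$ and $h\ge\rho$.

Now let $t_i$ lie within $1/n$ of $E_J$. The fraction of such design points is at least $|E_J|$. Two errors arise in passing to the true bias at $t_i$.

* By Lemma 2(a), moving to $t_i$ changes $b$ by at most $C_fn^{-a'}$, where we may take $\alpha/(2\alpha+1)<a'<\min(\alpha,1)$.
* By Lemma 2(c), for $h\ge\rho$ the discretisation error is at most $C_f(n\rho)^{-1/2}=\rho^\alpha n^{-\epsilon/2+o(1)}$.

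Both are $o(\tau_j\rho^\alpha)$. So for large $n$ the squared bias at $t_i$ is at least $\tau_j^2\rho^{2\alpha}/16\ge1/(n\rho)$ for every $h\ge\rho$. For $h<\rho$, the variance is at least $c/(n\rho)$ by Lemma 1. Hence
$$\mathcal R_{n,\sigma}(VK,f)\ge\frac{c|E_J|}{n\rho}\ge n^{-1}\rho^{(1+\epsilon)\theta-1+o(1)}.$$
As $\epsilon$ is arbitrary, $\mathcal R_{n,\sigma}(VK,f)\ge n^{-\gamma-o(1)}$.

**Step 4: success has positive probability.** Take $j_0=1$ and $I=[0,1/N_1]$. For $k\le N_1$ we have $m(hk)\le Cw(N_1h)$, so (13) holds whenever the first $2N_1$ coefficients are small enough. That event has positive probability and is independent of $Y_\infty$. Also $\operatorname{pr}(Y_\infty>0)>0$, since $EY_\infty=1$. This proves the first assertion of (ii).

**Step 5: if $K\ge0$, some pair is successful almost surely.** Here $r=2$ and $\alpha<2$. For $q=1,2,\dots$ we make an attempt with
$$j_0=j(q)=\lfloor q^{3/2}\rfloor,\qquad N=N_{j(q)},\qquad\lambda=q^{-4/5},\qquad I=[t^*,t^*+\lambda/N],$$
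where $t^*$ is the first maximiser of $f_N$ in $[0,1)$.

We first check (13). Since $K\ge0$, we have $K_h*f_N\le f_N(t^*)$ everywhere. For $t\in I$, using $f_N'(t^*)=0$,
$$b_{0,N}(t,h)\ge f_N(t)-f_N(t^*)\ge-\|f_N''\|(\lambda/N)^2.$$
Also $b_{0,N}(t^*,h)\ge0$ and $|\partial b_{0,N}/\partial t|\le Ch^2\|f_N'''\|$, so
$$b_{0,N}(t,h)\ge-Ch^2\|f_N'''\|\lambda/N.$$
Use the first bound for $h\ge1/N$ and the second for $h<1/N$. By Lemma 2(b),
$$b_{0,N}(t,h)\ge-C_f\lambda(\log N)^{1/2}N^{-\alpha}w(Nh).$$
By (11), $\lambda(\log N)^{1/2}/\tau_{j(q)}\le q^{-4/5+3/4+o(1)}\to0$. So almost surely (13) holds for all large $q$.

It remains to find a large $q$ with $Y_\infty>0$. Given the coefficients with $k\le N_{j(q)}$, the interval $I$ is fixed, and Step 2 applies to the martingale $Y^{(q)}$ of the $q$th attempt. The event
$$\mathcal A_q=\{Y^{(q)}_{j(q+1)}\ge1/2\}$$
depends only on the coefficients with $k\le N_{j(q+1)}$. By (12) and the Paley–Zygmund inequality, its conditional probability given those with $k\le N_{j(q)}$ is at least $cq^{-4/5}/\log^4(q+1)$. These numbers have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal A_q$ occur.

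On the other hand, $j(q+1)-j(q)\ge cq^{1/2}$. So (12) and Chebyshev's inequality give
$$\sum_q\operatorname{pr}\{|Y^{(q)}_\infty-Y^{(q)}_{j(q+1)}|>1/4\}<\infty .$$
Thus $Y^{(q)}_\infty\ge1/4$ for infinitely many $q$, and some attempt is successful. With Step 3, this completes the proof of Theorem 1. ∎

### 5.6 Theorem 2

*(i)* For a scale mixture, $\tilde m(x)=\int m(vx)\,\Pi(dv)$, and hence $\tilde\beta_Q(h)=\int\beta_Q(vh)\,\Pi(dv)$. If $\beta_Q$ is positive at every bandwidth, so is $\tilde\beta_Q$. Now apply Lemma 4.

For the other parts, first let $\alpha=1/2$ and put
$$V(x)=\int_0^\infty\omega^{-1}(1-\cos2\pi x\omega)\,dW(\omega).$$
Its covariance is $\pi^2\min(x,x')$, so $V$ is a multiple of Brownian motion. By Fubini's theorem,
$$h^{1/2}X(s)=\int K(u)\,V(h|u|)\,du.\tag{15}$$

*(ii)* For the box kernel, (15) shows that $X(-s)$ is a multiple of $e^{-3s/2}\Gamma(e^s)$, where $\Gamma$ is integrated standard Brownian motion. Goldman (1971) and Isozaki and Watanabe (1994) proved that
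$$\operatorname{pr}\{\Gamma>-1\text{ on }[0,z]\}\sim cz^{-1/4},\qquad z\to\infty.$$
Take $z=e^T$. By Slepian's inequality this probability is at least $\operatorname{pr}\{\Gamma>-1\text{ on }[0,1]\}\,P(T,0)$, so $\theta\ge1/4$. Restricting to $T^{1/2}\le s\le T$ bounds it above by $P\{T-T^{1/2},-C\exp(-T^{1/2})\}$. Lemma 3 then gives $\theta\le1/4$.

*(iii)* We have $K^{[1]}(u)=\pi e^{-2\pi|u|}$, so (15) equals $\int_0^\infty e^{-2\pi x/h}\,dV(x)$. The correlation function of $X$ is therefore
$$\frac{2(hh')^{1/2}}{h+h'}=\operatorname{sech}\frac{s-s'}2 .$$
This is also the correlation of the power series $\sum_{k\ge0}a_kx^k$, with independent $N(0,1)$ coefficients, at $x=\tanh(s/2)$.

FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) prove that this series has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $c\epsilon^{3/8}$ as $\epsilon\to0$. In the variable $s$ that interval has length $2\log(1/\epsilon)+o(1)$. Hence $\theta(K^{[1]},1/2)=3/16$.

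For general $p$ and $\alpha=p/2$, the function $\varphi$ of Section 5.2 is
$$\varphi_p(u)=\frac{e^{3pu/2}}{1+e^{2pu}}=\varphi_1(pu).$$
The process $X$ is thus, in law, a multiple of the process for $p=1$ run at speed $p$. Its exponent is $3p/16$. ∎
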